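# How large can the maxiset of a locally adaptive procedure be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local oracle inequality forces the maxiset of a procedure to contain a weak Besov body. We show that it also limits the maxiset from above, whatever the procedure. We work in Gaussian white noise with $L_p$ loss, $1<p<\infty$, under a minimal Besov regularity. The oracle inequalities considered are those whose bias term involves only the wavelet coefficients in a cone of fixed aperture above the point. We determine exactly which solid sets (sets stable under shrinkage of coefficients) can lie in the maxiset of such a procedure. For $p>2$ they are the subsets of the weak Besov body, so that thresholding cannot be improved on solid sets. For $p\le2$ every such procedure is strictly beaten by one of larger aperture. For each aperture we construct one procedure, itself locally adaptive with a possibly wider cone, which matches all competitors of that aperture on solid sets. Up to a factor $\log\log n$, it also matches their maxisets function by function, apart from a set that is negligible under random changes of signs.

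*Keywords:* local oracle inequalities; lower bounds; maxisets; spatial adaptation; wavelet thresholding

## 1. Introduction

The maxiset of a procedure is the set of functions that it estimates at a prescribed rate. Kerkyacharian and Picard (2002) connected this notion with spatial adaptation. They proved that a procedure which behaves at each point as if it knew the best bandwidth has a maxiset containing a weak Besov body. This body is exactly the maxiset of wavelet thresholding (Cohen *et al.* 2001), and they asked whether two particular procedures, local bandwidth selection and a hybrid rule, do strictly better.

A larger question lies behind theirs. If a local oracle inequality is what we mean by spatial adaptation, how good can a spatially adaptive procedure be? In particular, is the logarithm in the rates of these methods a defect of their construction, or is it imposed by the inequality?

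The existing comparisons concern rules of a prescribed form. Thresholding is best among the rules which discard all small empirical coefficients (Autin *et al.* 2006). Tree rules do at least as well (Autin 2008), and a family of them has a best member (Autin *et al.* 2011). The closest result that we know for arbitrary estimators is due to Cai *et al.* (2007): on a Besov ball where the local and global minimax rates differ, the two cannot be attained together. On the other hand, block thresholding attains the global minimax rate on Hölder balls together with the adaptive pointwise rate (Cai 1999). This suggests that local adaptation is free for the global risk.

We show that it is not free when understood as an oracle inequality, and we compute its price. No assumption is made on the form of the competing procedures. Call a set solid if it is stable under shrinkage of wavelet coefficients, as the usual Besov and Triebel bodies are. Under the minimal regularity described in Section 2, our conclusions are as follows.

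* The price on a solid set is a modulus of continuity with respect to a *cone norm*. This norm measures the largest energy carried by the coefficients above a single point.
* For $p>2$ this modulus is equivalent to the one which governs thresholding. All locally adaptive procedures then have the same largest solid subset in their maxisets, namely the weak Besov body.
* For $1<p\le2$ the modulus depends on the aperture of the cone. Every locally adaptive procedure is beaten on some solid set, by a power of $\log n$, by a procedure of larger aperture.
* One explicit procedure matches all those of a given aperture on solid sets. Without solidity it still does so, up to a factor $\log\log n$ and a negligible set of functions.

The lower bounds start from the two-point argument of Lepski (1990) and Brown and Low (1996). We apply it at all points at once, with a common true function and an alternative depending on the point. The use of hyperrectangles goes back to Donoho *et al.* (1990), and the description of thresholding by a modulus of continuity to Donoho *et al.* (1995). The last statement is in the spirit of Le Cam's theorem on superefficiency.

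Section 2 gives the definitions. Section 3 contains the lower bounds and Section 4 the new procedure. The main results, Theorems 3 and 4, are in Section 5. Section 6 compares the functional bodies which appear in them.

## 2. Maxisets and local oracle inequalities

### 2.1. The model

We observe $dY=f\,dt+n^{-1/2}dW$ on the circle $\mathbb R/\mathbb Z$, with $n\ge3$. Fix $1<p<\infty$ and $0<\alpha<1$. The parameter set $\Theta$ consists of the functions of $L_{\max(p,2)}$ with mean zero. The last restriction only simplifies the notation.

Let $\mathcal D_j$ be the set of dyadic intervals, or cells, of length $2^{-j}$, $j\ge0$. Write $j(I)$ for the level of $I$, and $Q_j(x)$ for the cell of level $j$ containing $x$. For two cells of the same level, $d(I,Q)$ is the circular distance between their indices. It does not increase when we pass to their parents. For an integer $A\ge 0$ put
$$d(I,x)=d(I,Q_{j(I)}(x)),\qquad \Gamma_A(x)=\{I:\ d(I,x)\le A\}.$$
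We call $\Gamma_A(x)$ the cone of aperture $A$ above $x$.

Let $(\psi_I)$ be the Haar system or a periodized Daubechies system. For some integer $N$, equal to $0$ for the Haar system,
$$|\psi_I(x)|\le C|I|^{-1/2}\,1\{d(I,x)\le N\}.$$
We write $f=\sum\beta_I\psi_I$ and $g=\sum\gamma_I\psi_I$. The observations are $y_I=\beta_I+n^{-1/2}\xi_I$, with independent standard normal $\xi_I$. The projection on the levels less than $j$ is $E_j$. We write $g\preceq f$ if $|\gamma_I|\le|\beta_I|$ for all $I$, and $H(f)=\{g:g\preceq f\}$. A set is *solid* if it contains $H(f)$ whenever it contains $f$.

We use the classical estimates (Meyer 1990; Stein 1993)
$$\|g\|_p\asymp\Big\|\Big(\sum\gamma_I^2|I|^{-1}1_I\Big)^{1/2}\Big\|_p\asymp\Big\|\Big(\sum\gamma_I^2\psi_I^2\Big)^{1/2}\Big\|_p,\qquad \big\|\sup_j|E_jg|\big\|_p\le C\|g\|_p. \tag{1}$$
In particular, $g\preceq f$ implies $\|g\|_p\le C\|f\|_p$. For a set $\Lambda$ of cells put $\nu(\Lambda)=\sum_{I\in\Lambda}|I|^{1-p/2}$. Then
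$$\Big\|\sum_{I\in\Lambda}\psi_I\Big\|_p^p\asymp\nu(\Lambda)\asymp\Big\|\sum_{I\in\Lambda}|I|^{-1/2}1\{d(I,\cdot)\le A\}\Big\|_p^p. \tag{2}$$
Indeed, at each point all the sums involved are geometric, hence comparable to their largest term. Unless otherwise stated, constants may depend on $p$, $\alpha$, $A$ and the wavelet.

Let $t_n=(\log n/n)^{1/2}$, and define $J=J_n$ by $2^J\le t_n^{-2}<2^{J+1}$. For a procedure $\hat f=(\hat f_n)$ put
$$R_n(\hat f,f)=\big(\mathbb E_f\|\hat f_n-f\|_p^p\big)^{1/p},\qquad MS(\hat f)(T)=\Big\{f\in\Theta:\ \sup_nt_n^{-\alpha}R_n(\hat f,f)\le T\Big\}.$$
The maxiset $MS(\hat f)$ is the union of these sets over $T$. Each $MS(\hat f)(T)$ is closed in $\Theta$, by Fatou's lemma and the continuity in probability of the likelihood ratios. The minimal regularity which makes the levels beyond $J$ harmless is
$$\mathcal V=\Big\{f\in\Theta:\ \sup_j2^{j\alpha/2}\|f-E_jf\|_p<\infty\Big\}.$$

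### 2.2. Locally adaptive procedures

For $A\ge N$ define the local bias
$$b_j^A(f,x)=\sum_{I\in\Gamma_A(x),\ j(I)\ge j}|I|^{-1/2}|\beta_I|.$$
When it is finite, $f(x)$ denotes the sum of the wavelet series. Summing over levels and using (1), we have
$$\|b_J^A(f,\cdot)\|_p=O(t_n^\alpha),\qquad f\in\mathcal V. \tag{3}$$

**Definition 1.** A procedure is *locally adaptive with aperture* $A\ge N$ if there is $C_0$ such that
$$\big(\mathbb E_f|\hat f_n(x)-f(x)|^p\big)^{1/p}\le C_0\min_{0\le j\le J_n}\big\{2^{j/2}t_n+b_j^A(f,x)\big\} \tag{4}$$
for all $n$, all $f\in\Theta$ and all $x$ with $b_0^A(f,x)<\infty$.

**Remarks.** Inequality (13) of Kerkyacharian and Picard (2002), for the projections $E_j$ and their standard functional (11), implies (4) with $A=N$. To see this, let $j^*$ be the first index such that $|E_if(x)-f(x)|\le2^{i/2}t_n$ for all $i\ge j^*$. Their bound is of order $2^{j^*/2}t_n+|E_Jf(x)-f(x)|$. If $j<j^*$, then
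$$2^{(j^*-1)/2}t_n<|E_{j^*-1}f(x)-f(x)|\le Cb_j^N(f,x),$$
and (4) follows. By their Proposition 5, the selection rule of Lepski *et al.* (1997), applied to the $E_j$, is therefore locally adaptive.

So is hard thresholding $\hat f^T$ on the levels below $J$, with threshold $Kt_n$ and $K$ large. Outside an event of probability $O(n^{1-K^2/8})$, its error on each coefficient is at most $C\min(|\beta_I|,t_n)$. On that event the error is at most $Kt_n+n^{-1/2}|\xi_I|$.

The bounded aperture matters. Weaker inequalities, whose bias term involves a maximal function or a supremum over a whole window, are not covered by our lower bounds.

### 2.3. Weak Besov bodies and cone bodies

Put
$$\omega(f,t)=\Big\|\sum_I\min(|\beta_I|,t)\psi_I\Big\|_p,\qquad \mathcal W=\Big\{f\in\Theta:\ \sup_{t>0}t^{-\alpha}\omega(f,t)<\infty\Big\}.$$
Grouping the coefficients by size, (1) and (2) give
$$c\,t\,\nu\{|\beta_I|>t\}^{1/p}\le\omega(f,t)\le C\sum_{k\ge0}2^{-k}t\,\nu\{|\beta_I|>2^{-k}t\}^{1/p}. \tag{5}$$
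Hence $\mathcal W$ is the weak Besov body defined by $\sup_t t^{p(1-\alpha)}\nu\{|\beta_I|>t\}<\infty$. The above description of the errors of thresholding yields
$$R_n(\hat f^T,f)\le C\{\omega(f,t_n)+\|f-E_Jf\|_p+n^{-1/2}\}, \tag{6}$$
and it is known that $\mathcal V\cap MS(\hat f^T)=\mathcal V\cap\mathcal W$ (Cohen *et al.* 2001).

The next statement is Proposition 3 of Kerkyacharian and Picard (2002), in the form that we need.

**Proposition 1.** *If $\hat f$ is locally adaptive, then $\mathcal V\cap\mathcal W\subset MS(\hat f)$.*

**Proof.** In (4), take the least $j$ such that $|\beta_I|\le t_n$ for all $I\in\Gamma_A(x)$ with $j\le j(I)<J$. The bound is then at most a constant times
$$t_n+\sum_{I\in\Gamma_A(x)}|I|^{-1/2}\min(|\beta_I|,t_n)+b_J^A(f,x).$$
By (2), the $L_p$ norm of the middle term is bounded by the right-hand side of (5). We conclude with (3). □

**Definition 2.** The *cone norm*, its modulus and the *cone body* of aperture $A$ are
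$$\|g\|_{(A)}=\sup_x\Big(\sum_{I\in\Gamma_A(x)}\gamma_I^2\Big)^{1/2},$$
$$\omega_A(f,t)=\sup\{\|g\|_p:\ g\text{ a finite sum},\ g\preceq f,\ \|g\|_{(A)}\le t\},$$
$$\mathcal W_A=\Big\{f\in\Theta:\ \sup_{t>0}t^{-\alpha}\omega_A(f,t)<\infty\Big\}.$$

The modulus is non-increasing in $A$, and
$$\omega_A(f,t)\le C\omega(f,t),\qquad \omega_A(f,ut)\le\max(1,u)\,\omega_A(f,t). \tag{7}$$
Thus the sets $\mathcal W_A$ are solid, are non-decreasing in $A$ and contain $\mathcal W$.

## 3. Limits imposed by a local oracle inequality

The Cauchy–Schwarz inequality gives, for any event $B$ at sample size $n$,
$$P_f(B)\le\big\{\exp(n\|f-f'\|_2^2)\,P_{f'}(B)\big\}^{1/2}. \tag{8}$$

### 3.1. Wavelet cones

**Theorem 1.** *Let $\hat f$ be locally adaptive with aperture $A$, and let $0<\eta<1$. There is $n_0$, depending only on $\eta$ and $C_0$, such that for all $n\ge n_0$ and $f\in\Theta$,*
$$\sup_{g\preceq f}R_n(\hat f,g)\ge\tfrac12\big\{(\eta/2)^{1/2}\omega_A(f,t_n)-n^\eta t_n\big\}. \tag{9}$$
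*Moreover, every solid subset of $MS(\hat f)$ is contained in $\mathcal W_A$.*

**Remarks.** The constants in (9) do not depend on $A$, which may therefore vary with $n$. A Besov body of smoothness $s$ contains the functions with a single non-zero level $j$ and coefficients at most $c2^{-j(s+1/2)}$. Choose $j$ so that this size is of order $t_n(2A+1)^{-1/2}$. The maximal risk over the body is then at least
$$c\Big(\frac{\log n}{(2A+1)n}\Big)^{s/(2s+1)}-n^\eta t_n.$$
So no procedure of fixed aperture removes the logarithm, for any $p$. The rate $n^{-s/(2s+1)}$ requires an aperture of order at least $\log n$, which is the block length used by Cai (1999).

**Proof.** Put $\theta=(\eta/2)^{1/2}$. Fix $j_*\ge0$ and a function $h$ with only levels below $j_*$. Let $g$ be a finite sum over levels at least $j_*$, with $\|g\|_{(A)}\le\theta t_n$.

For each $x$, obtain $g_x$ from $g$ by deleting the coefficients in $\Gamma_A(x)$. Then
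$$n\|g-g_x\|_2^2\le\tfrac\eta2\log n,\qquad (h+g_x)(x)=h(x),\qquad b_{j_*}^A(h+g_x,x)=0.$$
Let $B_x=\{|\hat f_n(x)-h(x)|>n^\eta t_n\}$. If $J_n\ge j_*$, then (4) and Markov's inequality give $P_{h+g_x}(B_x)\le C_02^{j_*/2}n^{-\eta}$. By (8),
$$P_{h+g}(B_x)\le\big(C_02^{j_*/2}n^{-\eta/2}\big)^{1/2}\le\tfrac12$$
for $n\ge n_0(\eta,C_0,j_*)$. Under $h+g$, the error at $x$ is therefore at least $|g(x)|-n^\eta t_n$ with probability at least $1/2$. This holds for every $x$. Integrating,
$$R_n(\hat f,h+g)\ge\tfrac12\big(\|g\|_p-n^\eta t_n\big). \tag{10}$$
With $j_*=0$, $h=0$ and (7), this proves (9).

Suppose now that $H(f)\subset MS(\hat f)$. By (1), $H(f)$ is compact, and its topology is that of coordinatewise convergence. By Baire's theorem, one of the closed sets $MS(\hat f)(T)$ contains a non-empty relatively open part of $H(f)$. Hence, for some $j_*$ and $h$ as above, it contains $h+g$ for every $g\preceq f$ with levels at least $j_*$.

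Take $\eta<(1-\alpha)/2$. By (10), the finite sums $g$ of this kind with $\|g\|_{(A)}\le\theta t_n$ satisfy $\|g\|_p=O(t_n^\alpha)$ uniformly. The levels below $j_*$ contribute $O(t)$ to $\omega_A(f,t)$. Thus $\omega_A(f,\theta t_n)=O(t_n^\alpha)$. Since $t_{n+1}/t_n\to1$ and $\omega_A(f,\cdot)$ is bounded, $f\in\mathcal W_A$. □

### 3.2. Convolution kernels

For $p>2$, the obstruction is not tied to wavelet projections. Let $K$ be a kernel of bounded variation supported in $[-1/4,1/4]$. Assume that, for some $b>0$, it is a non-zero polynomial on $(0,b)$ and vanishes on $(b,\infty)$. Up to scaling, this includes the box, triangular and Epanechnikov kernels and the usual polynomial kernels of higher order. Put $k_{j,x}(y)=2^{j/2}K(2^j(y-x))$.

The local oracle inequality for these kernels, with the standard functional and on all bounded functions, contains the following special case:
$$\mathbb E_f|\hat f_n(x)|\le C_0t_n\quad\text{if $f$ is bounded, vanishes near $x$, and }\langle f,k_{j,x}\rangle=0\text{ for all }j\ge0. \tag{11}$$
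Here $f$ need not have mean zero.

**Proposition 2.** *Let $p>2$ and $0<\eta<1$, and let $\hat f$ satisfy (11). There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $f\in\Theta$,*
$$\sup_{g\preceq f}R_n(\hat f,g)\ge c\,\omega(f,t_n)-n^\eta t_n.$$

**Proof.** Write $a_{i,m}(g,x)=\max\{|\gamma_I|:I\in\mathcal D_i,\ d(I,x)\le2^m\}$. Let $t>0$. Apply Lemma 2 of Section 6 to a long partial sum of $\sum\min(|\beta_I|,t)\psi_I$. This gives a finite sum $g\preceq f$ with $\|g\|_p\ge\omega(f,t)/3$ and
$$\sum_ia_{i,m}(g,x)^2\le M(m+1)t^2\qquad\text{for all }x\text{ and all }m\ge0. \tag{12}$$

Fix $x$ and write $k_j=k_{j,x}$. We have
$$\sum_{I\in\mathcal D_i}|\langle\psi_I,k_j\rangle|\le C2^{-|i-j|/2}.$$
For $i\le j$ this follows from the boundedness of $K$. For $i>j$ it follows from $\int\psi_I=0$ and the bounded variation of $K$. Only cells with $d(I,x)\le2^{|i-j|+m_0}$ contribute, where $2^{m_0}\ge N+2$. By Minkowski's inequality and (12),
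$$\Big(\sum_j\langle g,k_j\rangle^2\Big)^{1/2}\le C\sum_{m\ge0}2^{-m/2}(m+m_0+1)^{1/2}\,t\le Ct.$$

On $(b/2,2b)$, the function $K(2^i\cdot)$ vanishes for $i\ge1$, is a polynomial of fixed degree for $i\le-1$, and is not a polynomial for $i=0$. Hence there is a bounded $u$, supported in $[b/2,2b]$, with $\int u(y)K(2^iy)\,dy=1\{i=0\}$ for all $i\in\mathbb Z$. The functions $u_j(y)=2^{j/2}u(2^j(y-x))$ are biorthogonal to the $k_j$, and their supports have bounded overlap.

Let $g'=g\,1\{|\cdot-x|>\rho\}$. As $\rho\to0$, both $\|g-g'\|_2^2$ and $\sum_j\langle g-g',k_j\rangle^2$ are $O(\rho\|g\|_\infty^2)$. Put
$$g_x=g'-\sum_j\langle g',k_j\rangle u_j.$$
The sum is finite. The function $g_x$ satisfies the conditions in (11), and $\|g-g_x\|_2\le Ct$ for small $\rho$. Take $t$ to be a small enough multiple of $t_n$ that $n\|g-g_x\|_2^2\le(\eta/2)\log n$. The proof of (10), with $h=0$, then applies. □

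## 4. A procedure based on records

On the levels below $J$, the cone norm of the noise is of order $t_n$, which is no more than the order of its largest coefficient. We exploit this by accumulating evidence along branches.

Fix $A\ge N$, and put
$$D=2A+1,\qquad A'=2A+N,\qquad \kappa=5D+12p.$$
The *block* of a cell $Q$ is $B(Q)=\{I\in\mathcal D_{j(Q)}:d(I,Q)\le A\}$. Define
$$X_Q=n\sum_{I\in B(Q)}y_I^2,\qquad Z_j(x)=\sum_{i<j}\big(X_{Q_i(x)}-\kappa\big),\quad 0\le j\le J.$$
A cell $Q=Q_j(x)$, $j<J$, is a *record* if $Z_{j+1}(x)>\max_{i\le j}Z_i(x)$. This does not depend on $x\in Q$. A coefficient is *selected* if it lies in the block of a record. Let $\hat\jmath(x)$ be the smallest maximizer of $j\mapsto Z_j(x)$. We set
$$\hat f_n^A(x)=\sum_{j(I)<J}y_I\psi_I(x)\,1\{j(I)<\hat\jmath(x)\ \text{ or }\ I\text{ is selected}\}.$$
The statistic $Z$ is a cumulative sum in the manner of Page (1954). Keeping all levels below $\hat\jmath(x)$ follows the hybrid rule of Picard and Tribouley (2000). The penalty is a constant per level, so a threshold of order $t_n$ arises only after a long run of empty levels.

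To state a bound for individual functions, put $e_i(x)=n\sum_{I\in B(Q_i(x))}\beta_I^2$. Let $j_0=j_0(x)$ be the smallest maximizer of $\sum_{i<j}(e_i(x)-4\kappa)$ over $0\le j\le J$. Then
$$\sum_{j_0\le i<j}e_i\le4\kappa(j-j_0)\quad(j_0\le j\le J),\qquad\sum_{j\le i<j_0}e_i\ge4\kappa(j_0-j)\quad(j\le j_0). \tag{13}$$
Finally, let
$$\Lambda=\{I:\ j(I)<J,\ |\beta_I|>n^{-1/2}\},\qquad G(x)=\sum_{I\in\Lambda,\ j(I)\ge j_0(x)}|\beta_I\psi_I(x)|.$$

**Theorem 2.** *The procedure $\hat f^A$ is locally adaptive with aperture $A'$. For all $n$ and $f\in\Theta$,*
$$R_n(\hat f^A,f)\le C\{\omega_A(f,t_n)+\|f-E_Jf\|_p+n^{-1/2}\}, \tag{14}$$
$$R_n(\hat f^A,f)\le C\{\|G\|_p+\omega(f,n^{-1/2})+\|f-E_Jf\|_p+n^{-1/2}\}. \tag{15}$$

**Proof.** Let $g_U$ be the sum of the terms $\beta_I\psi_I$ over the unselected $I$ with $j(I)<J$. Then
$$\hat f_n^A(x)-f(x)=v(x)-(g_U-E_{\hat\jmath(x)}g_U)(x)-(f-E_Jf)(x), \tag{16}$$
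where $v(x)$ is the sum of the retained terms $n^{-1/2}\xi_I\psi_I(x)$. Since $\mathbb E e^{\xi_I^2/4}=\sqrt2$, the choice of $\kappa$ gives
$$P\{\chi^2_{D\ell}\ge(\kappa/2-D)\ell\}\le2^{-2p\ell},\qquad\ell\ge1. \tag{17}$$

We first bound the stochastic term. Put
$$\sigma(x)=n^{-1/2}+\max\big\{|I|^{-1/2}\min(|\beta_I|,n^{-1/2}):\ I\in\Gamma_{A'}(x),\ j(I)<J\big\}.$$
Let $k=k(x)$ be one plus the finest level in $\Lambda\cap\Gamma_{A'}(x)$, with $k=0$ if this set is empty. Then $2^{k/2}n^{-1/2}\le\sqrt2\,\sigma(x)$.

**Lemma 1.** *We have $(\mathbb E|v(x)|^p)^{1/p}\le C\sigma(x)$ and*
$$\|\sigma\|_p\le Cn^{-1/2}+C\min\{\omega(f,n^{-1/2}),\,\omega_A(f,t_n)\}.$$

**Proof.** A non-zero term of level $j\ge k$ is retained at $x$ only if there is a record $Q$, of some level $j'\ge j$, with $d(Q,x)\le A+N$. For such a $Q$, the sum of the statistics $X$ along its branch, over the $\ell=j'-k+1$ levels $k,\dots,j'$, exceeds $\kappa\ell$.

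All the coefficients in these blocks lie in $\Gamma_{A'}(x)\setminus\Lambda$, so that $ny_I^2\le2+2\xi_I^2$. By (17) and summation over $Q$, the term is retained with probability at most $C2^{-2p(j-k)}$. The Minkowski and Cauchy–Schwarz inequalities give
$$(\mathbb E|v(x)|^p)^{1/p}\le Cn^{-1/2}\Big(2^{k/2}+\sum_{j\ge k}2^{j/2}2^{-(j-k)}\Big)\le C\sigma(x).$$

Now let $g=\sum_{j(I)<J}\min(|\beta_I|,n^{-1/2})\psi_I$. The function $\sigma-n^{-1/2}$ is at most a constant times the Hardy–Littlewood maximal function of the first square function of $g$ in (1). Its norm is therefore at most $C\|g\|_p\le C\omega(f,n^{-1/2})$. Also $g\preceq f$ and $\|g\|_{(A)}\le(DJ/n)^{1/2}\le Ct_n$, so $\|g\|_p\le C\omega_A(f,t_n)$. □

We return to the theorem. Along the branch of $x$, the non-record levels form maximal runs $a\le i<b$. At the start of a run, $Z_a(x)$ is the running maximum, so $Z_b(x)\le Z_a(x)$. The sum of $X_Q$ over the non-record cells of the branch is thus at most $\kappa J$. Every unselected coefficient of $\Gamma_A(x)$ below level $J$ lies in the block of such a cell. Hence
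$$\|g_U\|_{(A)}\le\tau:=\Big(\frac{\kappa J}{n}\Big)^{1/2}+\zeta,\qquad\text{where }\ \zeta^2=\frac1n\sup_x\sum_{I\in\Gamma_A(x),\,j(I)<J}\xi_I^2.$$
There are at most $2^J$ branches, so $\mathbb E\exp(n\zeta^2/4)\le2^{J+DJ/2}$. It follows that $\mathbb E\tau^p\le Ct_n^p$.

By (1) and (7), the middle term of (16) has norm at most $C(1+\tau/t_n)\,\omega_A(f,t_n)$. With Lemma 1, this proves (14). For any $j\le J$, the last two terms of (16) are bounded at $x$ by $C\{2^{j/2}\tau+b_j^{A'}(f,x)\}$, and $\sigma(x)\le2\cdot2^{j/2}n^{-1/2}+b_j^{A'}(f,x)$. This proves (4) with aperture $A'$.

For (15), split the middle term of (16) into three parts. By (1), the coefficients outside $\Lambda$ contribute at most $C\omega(f,n^{-1/2})$ in norm. Those in $\Lambda$ of level at least $j_0(x)$ contribute at most $G(x)$ at $x$. It remains to consider the levels $\hat\jmath(x)\le i<j_0(x)$.

Suppose that $\hat\jmath(x)=j_0-\ell$ with $\ell\ge1$. Restrict the vectors $y$, $\beta$ and $\xi$ to the part of $\Gamma_A(x)$ in these $\ell$ levels. Then $n|y|^2\le\kappa\ell$ by the definition of $\hat\jmath$, whereas $n|\beta|^2\ge4\kappa\ell$ by (13). Therefore
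$$|\xi|\ge\tfrac12\sqrt n\,|\beta|\ge(\kappa\ell)^{1/2}.$$
The contribution of these levels is at most $C2^{j_0/2}|\beta|\le C2^{j_0/2}n^{-1/2}|\xi|$. By (17) and the Cauchy–Schwarz inequality,
$$\sum_{\ell\ge1}\mathbb E\,(\chi^2_{D\ell})^{p/2}1\{\chi^2_{D\ell}\ge\kappa\ell\}\le C.$$
Finally $j_0\le k$, because $j_0\ge1$ implies $e_{j_0-1}\ge4\kappa>D$. The third part therefore has $p$th moment at most $C\sigma(x)^p$, and (15) follows from Lemma 1. □

## 5. Comparison with all locally adaptive procedures

### 5.1. Solid sets

**Theorem 3.** *A solid subset of $\mathcal V$ lies in the maxiset of some locally adaptive procedure if and only if it lies in $\mathcal W_A$ for some $A$. Moreover, let $\hat f$ be locally adaptive with aperture $A$.*

*(i) For $0<\eta<1/2$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all solid $S\subset\Theta$,*
$$\sup_{f\in S}R_n(\hat f^A,f)\le C\Big\{\sup_{f\in S}R_n(\hat f,f)+\sup_{f\in S}\|f-E_Jf\|_p+n^{\eta-1/2}\Big\}. \tag{18}$$

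*(ii) If $p>2$, the largest solid subset of $\mathcal V\cap MS(\hat f)$ is $\mathcal V\cap\mathcal W$, and (18) holds with $\hat f^T$ in place of $\hat f^A$. The latter bound also holds for every competitor satisfying (11).*

*(iii) If $1<p\le2$, there are $A_1>A$ and $f\in\mathcal V$ such that, for large $n$,*
$$\sup_{g\preceq f}R_n(\hat f^{A_1},g)\le Ct_n^\alpha,\qquad\sup_{g\preceq f}R_n(\hat f,g)\ge c\,t_n^\alpha(\log n)^{\alpha/2}.$$
*The largest solid subset of $\mathcal V\cap MS(\hat f)$ is strictly contained in that of $\mathcal V\cap MS(\hat f^{A_1})$.*

**Remarks.** For the Haar system and $A=0$ we have $A'=0$. The procedure $\hat f^0$ then belongs to the class with which it is compared, and is a best member of it in the sense of (18), for every $p$.

For $p>2$, part (ii) is a converse to Proposition 1. Any locally adaptive procedure whose maxiset is solid has, within $\mathcal V$, exactly the maxiset of thresholding.

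**Proof.** The first assertion and (i) follow from Theorem 1, used with $\eta/2$, and Theorem 2. For (ii), Theorem 5 below gives $\omega_A\asymp\omega$ and $\mathcal W_A=\mathcal W$. We combine this with Theorem 1, Propositions 1 and 2, and (6).

For (iii), take $A_1$ and $f$ from Theorem 6, and apply (9) and (14). The solid subsets of $\mathcal V\cap MS(\hat f)$ lie in $\mathcal V\cap\mathcal W_A$, while $MS(\hat f^{A_1})$ contains the strictly larger solid set $\mathcal V\cap\mathcal W_{A_1}$. □

### 5.2. Individual functions

Solidity cannot be dropped from Theorem 3(ii). Write $\alpha=2s/(2s+1)$, and take $|\beta_I|=(j+1)^s2^{-j(s+1/2)}$ on $\mathcal D_j$. Then $f\in\mathcal V$ and $\omega(f,t)\asymp t^\alpha(\log1/t)^{\alpha/2}$ as $t\to0$, so $f\notin\mathcal W$. For large $n$, (13) shows that the coefficients appearing in $G$ are $O(n^{-1/2})$, whence $G\le C\sigma$. By (15), $f\in MS(\hat f^A)$. Thus, for every $p$, the maxiset of $\hat f^A$ in $\mathcal V$ strictly contains that of thresholding.

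A competitor may be tailored to any one function, so a comparison function by function must allow exceptions. For a family $\varepsilon=(\varepsilon_I)$ of independent symmetric signs, put $f_\varepsilon=\sum\varepsilon_I\beta_I\psi_I$.

**Theorem 4.** *Let $\hat f$ be locally adaptive with aperture $A$, and let $f\in\mathcal V$. If $f_\varepsilon\in MS(\hat f)$ with positive probability, then*
$$\sup_\varepsilon R_n(\hat f^A,f_\varepsilon)=O\big(t_n^\alpha(\log\log n)^{(1+\alpha)/2}\big).$$

**Remarks.** Consider the functions of $\mathcal V$ which $\hat f$ estimates at rate $t_n^\alpha$, but which $\hat f^A$ fails to estimate at rate $t_n^\alpha\log\log n$. The theorem says that they form a null set in every sign orbit. We do not claim that the iterated logarithm is optimal.

**Proof.** For some $T$, the closed set $\Omega=\{\varepsilon:f_\varepsilon\in MS(\hat f)(T)\}$ has positive probability. Let $c_0>0$ be a small constant, determined below and depending only on $p$, $A$ and the wavelet. By martingale convergence, we can fix the signs on the levels below some $j_*$ so that $\Omega$ has conditional probability at least $1-c_0/2$. Let $\mathbb P$ be the joint law of the remaining signs and the data.

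We shall use the following consequence twice. Let $u\ge0$ be a deterministic function and $m$ a sample size. If
$$\mathbb P\{|\hat f_m(x)-f_\varepsilon(x)|\ge u(x)\}\ge c_0\ \text{ for almost every }x,\qquad\text{then}\qquad\|u\|_p\le(2/c_0)^{1/p}\,Tt_m^\alpha. \tag{19}$$
This follows by intersecting each event with $\Omega$ and integrating.

*Step 1: $\omega(f,n^{-1/2})=O(t_n^\alpha)$.* Consider the non-zero coefficients with $|\beta_I|\le n^{-1/2}$. For large $n$ they all have level at least $j_*$. The two possible laws of such a $y_I$ have a common component of mass $1/4$. We can therefore generate the data using independent Bernoulli$(1/4)$ variables $\delta_I$, independent of the signs, so that $y_I$ does not depend on $\varepsilon_I$ when $\delta_I=1$.

Put $w=\sum\delta_I\varepsilon_I\beta_I\psi_I(x)$ and $s(x)^2=\sum\beta_I^2\psi_I(x)^2$, both sums being over these coefficients. Then $\mathbb Ew^2=s(x)^2/4$ and $\mathbb Ew^4\le4(\mathbb Ew^2)^2$. By the Paley–Zygmund inequality, $|w|\ge s(x)/4$ with probability at least $9/64$.

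Given the data, the $\delta_I$ and the signs not appearing in $w$, the error at $x$ is a constant minus the symmetric variable $w$. It is thus at least $s(x)/4$ in modulus with probability at least $9/128$. By (19) and (1), for small $\lambda$,
$$\Big\|\sum_{|\beta_I|\le\lambda}\beta_I\psi_I\Big\|_p=O\big(\lambda^\alpha(\log1/\lambda)^{\alpha/2}\big).$$
Since $\alpha<1$ and
$$\omega(f,\lambda)\le C\sum_{i\ge0}2^{-i}\Big\|\sum_{|\beta_I|\le2^i\lambda}\beta_I\psi_I\Big\|_p,$$
the claim follows. By Lemma 1, we also have $\|\sigma\|_p=O(t_n^\alpha)$.

*Step 2: reduction to a square function.* The quantities $j_0$, $k$, $\sigma$ and $G$ do not depend on the signs. Put
$$L=\lceil\log_2\log n\rceil,\qquad m=\lfloor n/L\rfloor,\qquad S(x)^2=\sum_{j_0(x)\le j(I)<J}\beta_I^2\psi_I(x)^2.$$
The non-zero terms of $G(x)$ have level below $k(x)$, and by (13) their coefficients are at most $(4\kappa J/n)^{1/2}$. Those of level below $k(x)-L$ contribute at most $CJ^{1/2}2^{-L/2}\sigma(x)\le C\sigma(x)$. There are at most $(2N+1)L$ others. Hence
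$$G\le C(\sigma+L^{1/2}S).$$
Since $t_m\le CL^{1/2}t_n$, the theorem will follow from (15) once we show that $\|S\|_p=O(t_m^\alpha)$. By (3), Step 1 and (19), it suffices to prove that, for large $n$,
$$\mathbb P\{|\hat f_m(x)-f_\varepsilon(x)|\ge S(x)/4\}\ge c_0\qquad\text{whenever }S(x)>\sigma(x)+b_J^A(f,x). \tag{20}$$

*Step 3: the energy of the tail.* Fix such an $x$ and omit it from the notation. Put
$$h=\sum_{I\in\Gamma_A(x),\ j(I)\ge j_0}\varepsilon_I\beta_I\psi_I,\qquad e=\sum_{j_0\le i<J}e_i.$$
A coefficient of $h$ of level below $j_*$ satisfies $n\beta_I^2\le4\kappa j_*$, and so vanishes for large $n$. All the signs in $h$ are therefore random. As $\mathbb Eh(x)^2\ge S^2$, the Paley–Zygmund inequality gives
$$\mathbb P\{|h(x)|\ge S/2\}\ge3/16. \tag{21}$$

We have $S^2\le C2^Je/n$. The levels at least $J$ contribute at most $n2^{-J}(b_J^A)^2\le n2^{-J}S^2$ to $n\|h\|_2^2$. Hence
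$$m\|h\|_2^2\le Ce/L. \tag{22}$$

Let $j_1$ be the least integer with $2^{j_1/2}>\sqrt n\,\sigma$. Then $j_0\le k\le j_1$. By the definition of $\sigma$, a coefficient of $\Gamma_A(x)$ of level $i$, with $j_1\le i<J$, satisfies $n\beta_I^2\le2^{j_1-i}$. With (13), this gives $e\le4\kappa(j_1-j_0)+2D$. Consequently
$$S>\sigma\ge c\,n^{-1/2}2^{j_0/2}\,2^{e/(8\kappa)}. \tag{23}$$

*Step 4: small energy.* Suppose that $e\le32\kappa L$. Reversing all the signs in $h$ preserves the law of $\varepsilon$ and replaces $f_\varepsilon$ by $f_\varepsilon-2h$. The values of these two functions at $x$ differ by $2|h(x)|$, and $m\|2h\|_2^2\le C$ by (22). By (8), under at least one of them the error is at least $|h(x)|$ with probability at least $e^{-C}/4$, where $e^{-C}$ denotes the exponential. With (21), this proves (20) for a suitable $c_0$.

*Step 5: large energy.* Suppose that $e>32\kappa L$. By (13), $J_n-j_0>8L$, while $J_n-J_m\le\log_2L+C$. So $j_0\le J_m$ for large $n$.

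Let $f'=f_\varepsilon-h$, for which $b_{j_0}^A(f',x)=0$. By (4), Markov's inequality and (23), at sample size $m$,
$$P_{f'}\{|\hat f_m(x)-f'(x)|>S/4\}\le\frac{4C_02^{j_0/2}t_m}{S}\le C(L\log n)^{1/2}2^{-e/(8\kappa)}\le2^{-e/(16\kappa)}.$$
The last inequality holds for large $n$ because $2^{e/(16\kappa)}\ge(\log n)^2$. By (8) and (22), the same event has probability at most
$$\big\{\exp(Ce/L)\,2^{-e/(16\kappa)}\big\}^{1/2}$$
under $f_\varepsilon$. This is at most $1/2$ for large $n$, uniformly in $x$ and $\varepsilon$. By (21), the error is then at least $S/4$ with probability at least $3/32$. This proves (20) and the theorem. □

## 6. Comparison of cone bodies with the weak Besov body

The weight $|I|^{1-p/2}$ increases along a branch precisely when $p>2$. This is the source of the dichotomy in Theorem 3.

### 6.1. The case $p>2$

**Theorem 5.** *If $p>2$, then $\omega_A(f,t)\asymp\omega(f,t)$ uniformly in $f$ and $t$. Hence $\mathcal W_A=\mathcal W$ for every $A$.*

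The theorem rests on the following selection lemma.

**Lemma 2.** *Let $p>2$. There is $M$, depending only on $p$ and the wavelet, with the following property. Every finite sum $g$ with $\max|\gamma_I|\le t$ has a subsum $g'$ which satisfies (12) and $\|g'\|_p\ge\|g\|_p/2$.*

**Proof.** We may take $t=1$. Put $\delta=(p-2)/(4p)$, and let $M$ be an even integer with $M/2\ge\sum_{\ell\ge0}4^{-\delta\ell}$. Call $I\in\mathcal D_j$ *heavy* if there are $x$ and $m\ge0$ with
$$d(I,x)\le2^m,\qquad\sum_{i\ge j}a_{i,m}(g,x)^2>M(m+1).$$
Let $g'$ be the sum over the cells which are not heavy. Given $x$ and $m$, consider the coarsest such cell in $\Gamma_{2^m}(x)$. Its definition shows that $g'$ satisfies (12).

Let $I\in\mathcal D_j$ be heavy. The first $M(m+1)/2$ levels contribute at most $M(m+1)/2$ to the above sum. Hence there are $\ell\ge M(m+1)/2$ and $I'\in\mathcal D_{j+\ell}$ with $d(I',x)\le2^m$ and $|\gamma_{I'}|>2^{-\delta\ell}$. Since $p/2-1=2\delta p$,
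$$|I|^{1-p/2}\le2^{-\delta p\ell}\,|\gamma_{I'}|^p|I'|^{1-p/2}.$$
The cell $I$ lies within distance $2^{m+1}$ of the ancestor of $I'$ at level $j$. So at most $2^{m+3}$ cells $I$ correspond to a given triple $(I',m,\ell)$. Therefore
$$\nu\{I\text{ heavy}\}\le\Big(\sum_{m\ge0}\ \sum_{\ell\ge M(m+1)/2}2^{m+3-\delta p\ell}\Big)\sum_{I'}|\gamma_{I'}|^p|I'|^{1-p/2}.$$
The first factor tends to $0$ as $M\to\infty$. The second is at most $C\|g\|_p^p$ by (1), since $p\ge2$. Finally, $\|g-g'\|_p^p\le C\nu\{I\text{ heavy}\}$ by (1) and (2). For large $M$ we obtain $\|g-g'\|_p\le\|g\|_p/2$. □

**Proof of Theorem 5.** Apply the lemma to the partial sums of $\sum\min(|\beta_I|,t)\psi_I$. If $2^m\ge A$, then (12) gives $\|g'\|_{(A)}^2\le(2A+1)M(m+1)t^2$. Both inequalities now follow from (7). □

### 6.2. The case $1<p\le2$

**Theorem 6.** *Let $1<p\le2$ and $A\ge N$. There are $A_1>A$ and $f\in\mathcal V$ such that, for small $t$,*
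$$\omega_{A_1}(f,t)\le Ct^\alpha,\qquad\omega_A(f,t)\ge c\,t^\alpha(\log1/t)^{\alpha/2}.$$

**Proof.** We place coefficients beside a thin tree, so that a narrow cone sees at most one of them while a wide cone sees a whole branch.

Put $\delta=1-p/2\in[0,1/2)$. Choose an integer $r$ with $2^{r-1}>2^{r/2+1}+A$, and let $A_1=2^r$. For large $k$ put
$$j_k=\lceil(2-\alpha)k\rceil,\qquad L_k=\Big\lfloor\frac{\alpha k}{2r}\Big\rfloor,\qquad M_k=\big\lceil2^{p(1-\alpha)k+\delta j_k}L_k^{-\delta}\big\rceil.$$
Take $M_k$ cells of level $j_k$ as generation $0$. Their total length is $O(2^{-\alpha pk/2})$, so they can be chosen disjoint over all $k\ge k_0$.

For $i\le L_k$, generation $i$ consists of $M_k2^{\lfloor ir\delta\rfloor}$ cells of level $j_k+ir$. All cells of a generation have the same number of children, at most $2^{r/2+1}$, and these are their leftmost subcells $r$ levels down.

In each cell of generation $i<L_k$, mark the subcell of index $2^{r-1}$ among its $2^r$ subcells. For a marked cell $I$, the arc $\{x:d(I,x)\le A\}$ stays inside the cell containing it and avoids the children of that cell. All these arcs are therefore disjoint, and so are the supports of the corresponding wavelets.

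Let $f_k$ have the coefficient $\lambda_k=2^{-k}L_k^{-1/2}$ on each marked cell of the $k$th family, and let $f=\sum_{k\ge k_0}f_k$. The marks of one generation have $\nu$-measure of order $w_k=M_k2^{-\delta j_k}$. Hence
$$\|f_k\|_p^p\asymp L_kw_k\lambda_k^p=w_kL_k^{\delta}2^{-pk}\asymp2^{-\alpha pk}.$$
The levels of $f_k$ do not exceed $(2-\alpha/2)k+1$. It follows that $\|f_k\|_2^2=O(2^{-\alpha k/2})$ and $\|f-E_jf\|_p=O(2^{-\alpha j/2})$. Thus $f\in\mathcal V$.

Since the arcs are disjoint, $\|f_k\|_{(A)}=\lambda_k$. Taking the first $k$ with $\lambda_k\le t$, we obtain
$$\omega_A(f,t)\ge\|f_k\|_p\ge c\,(\lambda_kL_k^{1/2})^\alpha\ge c\,t^\alpha(\log1/t)^{\alpha/2}.$$

Now let $g\preceq f$ satisfy $\|g\|_{(A_1)}\le t$, and let $g_k$ be its part in the $k$th family. Let $m_i$ be the mean of $\gamma_I^2$ over the marks of generation $i$. A point in a cell of generation $L_k$ has the marks of all its ancestors in its cone of aperture $A_1$. Averaging over these cells gives $\sum_im_i\le t^2$. Since $p\le2$, the Jensen and Hölder inequalities yield
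$$\|g_k\|_p^p\le Cw_k\sum_{i<L_k}m_i^{p/2}\le Cw_kL_k^\delta t^p\le C2^{-\alpha pk}(2^kt)^p.$$
We also have $\|g_k\|_p\le\|f_k\|_p$. Therefore
$$\|g\|_p^p\le C\sum_k2^{-\alpha pk}\min(1,2^kt)^p\le Ct^{\alpha p}.\qquad\square$$
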